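\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cf}{\mathit{cf}}
\newcommand{\na}{\mathit{na}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\stg}{\mathit{stg}}
\newcommand{\ad}{\mathit{ad}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\id}{\mathit{id}}
\newcommand{\semi}{\mathit{ss}}
\newcommand{\eg}{\mathit{eg}}
\newcommand{\sad}{\mathit{sad}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\co}{\mathit{co}}
\newcommand{\sm}{\setminus}
\newcommand{\cl}[2]{{#1}{#2}}

\title{Measuring the Distance to Verifiability of Argumentation Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
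\maketitle

\begin{abstract}
A verification class, in the sense of Baumann, Linsbichler and Woltran, records part of the neighborhood of each conflict-free set of a finite argumentation framework. A semantics either can or cannot be computed from such a class. In this paper we ask how much is missing when it cannot. Each conflict-free set may carry a label, computed arbitrarily from its own neighborhood and from the given class, and we look for the shortest labels that determine the extensions of all frameworks on $n$ arguments. For $163$ of the $165$ pairs formed by eleven standard semantics and the fifteen classes, we show that the length is at most $2$, or $\Theta(\log n)$, or $\Theta(n)$, and we say which. For the other two pairs we prove an upper bound of $O(\log\log n)$, but no matching lower bound. If only the extensions of one prescribed size are wanted, the trichotomy covers all $165$ pairs. On frameworks without self-attacks the known hierarchy is partly reversed. There, complete semantics needs only $O(\log\log n)$ bits on top of the conflict-free sets, stage semantics needs $\Theta(n)$, and the other nine semantics need at most two.
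\end{abstract}

\section{Introduction}

Since the work of \citet{dung}, conflicts between arguments have been modeled by directed graphs, called argumentation frameworks (AFs), and evaluated by semantics that select sets of jointly acceptable arguments (see \citealp{bcg} for a survey). The large number of semantics has made their systematic comparison a topic of its own \citep{bg}. \citet{blw} proposed to compare them by the information they use. A \emph{verification class} lists the conflict-free sets of an AF, each with certain Boolean combinations of its range and its anti-range. There are fifteen such classes, and each standard semantics has a minimal class from which it can be computed. Stage semantics is placed near the bottom of this hierarchy, while complete semantics alone is placed at the top. The theory is also presented by \citet{habil}.

We study how far these results can be improved. Three observations lead to our question.
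\begin{enumerate}
\item The known classes are minimal only among Boolean combinations. Admissible semantics, for instance, is verified by storing the set of unanswered attackers of each conflict-free set, although one bit saying whether this set is empty would do.
\item The known proofs of minimality use pairs of AFs with two or three arguments. They show that something is missing from a weaker class, but not whether this is one bit per conflict-free set or a whole set of arguments.
\item The additional information has to be local, since otherwise one could simply mark the extensions. We therefore let the label of a conflict-free set depend only on this set, its neighborhood, and the class that is already given.
\end{enumerate}

\noindent
We call the least sufficient label length the \emph{deficiency} of a class for a semantics. It is zero precisely in the case of verifiability. Theorem~\ref{thm:main} treats all fifteen classes and all eleven semantics of \citet{blw}, on AFs with $n$ arguments. The deficiency is at most $2$ for $121$ pairs, $\Theta(\log n)$ for $4$ pairs, and $\Theta(n)$ for $38$ pairs. For the last two pairs it is $O(\log\log n)$, and we leave open whether it is bounded. This gap disappears if one asks only for the extensions of a prescribed size (Theorem~\ref{thm:size}).

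The lower bounds hold for arbitrary functions of the neighborhood. In particular, no such function verifies stage, semi-stable, eager, grounded or complete semantics with fewer than $n-3$ bits per conflict-free set. The upper bounds show that other parts of the hierarchy are fragile. The class that records who is in conflict with whom, but not the direction of any attack, is only one bit short of semi-stable semantics and at most two bits short of grounded semantics. In the last part of the paper we apply our methods to AFs without self-attacks and to intermediate semantics.

We are not aware of earlier quantitative results on verification classes. The closest model is that of simultaneous messages \citep{bgkl}, in the version for graphs in which every vertex sends a summary of its neighborhood to a referee \citep{becker,ako}. Our Lemma~\ref{lem:reconstruct} adapts the reconstruction technique of \citet{becker}, and the simplest of our lower bounds embed the index and greater-than problems of communication complexity \citep{kn}. In our setting, however, every conflict-free set sends a message, so one attack may be visible to exponentially many senders. Our upper bounds exploit this overlap, and our lower bounds have to control it.

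\section{Preliminaries}

An \emph{AF} is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We put $n=|A|$ and say that $a$ \emph{attacks} $b$ if $(a,b)\in R$. A set attacks, or is attacked by, an argument if one of its members does, or is. The \emph{range} $S^+$ of $S\subseteq A$ consists of $S$ and the arguments attacked by $S$. The \emph{anti-range} $S^-$ consists of $S$ and its attackers. The set $S$ is \emph{conflict-free}, written $S\in\cf(F)$, if it attacks none of its members. In this case its attackers form the set $S^-\sm S$. It \emph{defends} $a$ if it attacks every attacker of $a$.

We abbreviate $S\cup\{a\}$ by $S+a$ and $S\sm\{a\}$ by $S-a$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Logarithms are binary.

\subsection{Semantics}

A semantics $\sigma$ maps each AF $F$ to a set $\sigma(F)\subseteq 2^A$ of \emph{extensions}. Maximality and minimality refer to inclusion.

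\begin{definition}
A conflict-free set $S$ is
\begin{enumerate}
\item \emph{naive} ($\na$) if it is a maximal conflict-free set, \emph{stable} ($\stb$) if $S^+=A$, and \emph{stage} ($\stg$) if $S^+$ is maximal among the ranges of conflict-free sets;
\item \emph{admissible} ($\ad$) if $S^-\subseteq S^+$, \emph{preferred} ($\pr$) if it is a maximal admissible set, and \emph{semi-stable} ($\semi$) if it is admissible and $S^+$ is maximal among the ranges of admissible sets;
\item \emph{ideal} ($\id$), respectively \emph{eager} ($\eg$), if it is maximal among the admissible sets contained in all preferred, respectively all semi-stable, extensions;
\item \emph{complete} ($\co$) if it is admissible and contains every argument it defends, and \emph{grounded} ($\gr$) if it is the least complete set;
\item \emph{strongly admissible} ($\sad$) if its members can be listed as $s_1,\dots,s_k$ so that each $s_i$ is defended by $\{s_1,\dots,s_{i-1}\}$.
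\end{enumerate}
\end{definition}

The last item agrees with the usual recursive definition. Strongly admissible sets are admissible, and the grounded extension is the greatest of them \citep[Propositions 1 and 2]{blw}.

For admissible $S$, let $D(S)$ be the set of arguments outside $S$ that $S$ defends. Thus $S$ is complete iff $D(S)=\emptyset$. By the fundamental lemma of \citet{dung}, $S\cup V$ is admissible for every $V\subseteq D(S)$. Hence, for admissible $S$, $a\notin S$ and $T=S+a$,
\begin{equation}\label{eq:defense}
a\in D(S)\quad\Longleftrightarrow\quad T\in\cf(F)\ \text{ and }\ T^-\sm T\subseteq S^+ .
\end{equation}

\subsection{Verification Classes}

The notions and facts in this subsection are due to \citet{blw}. Besides $S^+$ and $S^-$, consider the sets
\begin{gather*}
S^\epsilon=\emptyset,\qquad S^\pm=S^+\sm S^-,\qquad S^\mp=S^-\sm S^+,\\
S^\cap=S^+\cap S^-,\qquad S^\cup=S^+\cup S^-,\qquad S^\Delta=S^\pm\cup S^\mp .
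\end{gather*}
A superscript with two symbols denotes the corresponding pair of sets. The \emph{verification class} $x$ maps $F$ to the table $\widetilde F^x=\{(S,S^x)\mid S\in\cf(F)\}$.

The fifteen classes are ordered by informativeness, written $\preceq$. The least is $\epsilon$ and the greatest is $\cl{+}{-}$. Between them lie the seven other single symbols and six pairs, each of which is above exactly three of these symbols:
\[
\begin{array}{lll}
\cl{+}{\pm}\succeq {+},{\pm},{\cap};\quad &
\cl{+}{\mp}\succeq {+},{\mp},{\cup};\quad &
\cl{\pm}{\mp}\succeq {\pm},{\mp},\Delta;\\
\cl{-}{\mp}\succeq {-},{\mp},{\cap}; &
\cl{-}{\pm}\succeq {-},{\pm},{\cup}; &
\cl{\cap}{\cup}\succeq {\cap},{\cup},\Delta.
\end{array}
\]
If $x\preceq y$, then $\widetilde F^x$ can be computed from $\widetilde F^y$.

A semantics $\sigma$ is \emph{$x$-verifiable} if $\sigma(F)$ is a function of $A$ and $\widetilde F^x$. This holds for $\na$ with $x=\epsilon$; for $\stb$ and $\stg$ with $+$; for $\ad$, $\pr$ and $\id$ with $\mp$; for $\semi$ and $\eg$ with $\cl{+}{\mp}$; for $\gr$ and $\sad$ with $\cl{-}{\pm}$; and for $\co$ with $\cl{+}{-}$. In each case no strictly less informative class suffices.

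\section{Deficiency}

We now allow a verification class to be supplemented by labels.

\begin{definition}
Fix a class $x$ and a set $A$ of $n$ arguments. The \emph{view} of $S\in\cf(F)$ is the tuple $(\widetilde F^x,S,S^+,S^-)$. A \emph{$b$-bit supplement} is a function from views to $\{0,1\}^b$. Its value on the view of $S$ is the \emph{label} of $S$. The supplement \emph{verifies} $\sigma$ if there is a function, the \emph{criterion}, that for every AF $F$ on $A$ returns $\sigma(F)$ when given $\widetilde F^x$ and the label of each conflict-free set. The \emph{deficiency} $d_n(\sigma,x)$ is the least $b$ for which such a supplement exists.
\end{definition}

As for verifiability, there are no computational restrictions. A label may depend on the whole table $\widetilde F^x$. Several of our upper bounds use this, and our lower bounds hold in spite of it.

A semantics $\sigma$ is $x$-verifiable iff $d_n(\sigma,x)=0$ for every $A$. Moreover,
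\begin{equation}\label{eq:mono}
x\preceq y\quad\Longrightarrow\quad d_n(\sigma,y)\le d_n(\sigma,x).
\end{equation}
All eleven semantics satisfy $d_n(\sigma,x)\le 2n$, because the label can spell out $S^+$ and $S^-$.

\begin{example}
Let $A=\{a,w\}$. In $F$, the argument $w$ is attacked by $a$ and by itself. In $G$ it also attacks $a$. The two AFs have the same table for $\cl{+}{\mp}$, but their grounded extensions are $\{a\}$ and $\emptyset$. The single bit $[S^-=S]$ tells them apart. Whether a bounded number of bits works for all AFs cannot be seen from such an example.
\end{example}

\subsection{Labels of Constant Length}

We call $[S^-\subseteq S^+]$ the \emph{admissibility bit} of $S$. For admissible $S$ we have
\begin{equation}\label{eq:adm}
S^\cup=S^+,\qquad S^\cap=S^-,\qquad S^\Delta=S^\pm .
\end{equation}

\begin{proposition}\label{prop:one}
We have $d_n(\sigma,x)\le1$ in the following cases:
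\begin{enumerate}
\item $\sigma\in\{\na,\stb,\ad,\pr,\id\}$ and $x=\epsilon$;
\item $\sigma\in\{\semi,\eg\}$ and $x\in\{{+},{\cup}\}$;
\item $\sigma\in\{\co,\gr\}$ and $x\in\{{-},\cl{+}{\pm},\cl{\cap}{\cup}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Naive semantics needs no label, and $[S^+=A]$ verifies $\stb$. The admissibility bits determine $\ad(F)$, and hence $\pr(F)$ and $\id(F)$.

(2) By \eqref{eq:adm}, the table and the admissibility bits give all admissible sets together with their ranges.

(3) It suffices to treat $\co$. For $x={-}$, equivalence \eqref{eq:defense} shows that the view of $S$ determines whether $S$ is complete. For the other two classes use the admissibility bit. By \eqref{eq:adm} the criterion then knows the range and the anti-range of every admissible set. It can evaluate \eqref{eq:defense}, since only admissible sets $T$ can satisfy the right-hand side.
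\end{proof}

Grounded semantics is harder when the table gives no anti-ranges. A set $T$ may be able to test, for each $t\in T$, whether $T-t$ defends $T$. But it does not know which of these $|T|$ tests the criterion needs. It turns out that their parity is enough, because the unwanted terms can be obtained from other sets.

\begin{proposition}\label{prop:two}
For $x\in\{{+},{\pm},\Delta,{\cup}\}$ we have $d_n(\sad,x)\le2$ and $d_n(\gr,x)\le 2$.
\end{proposition}

\begin{proof}
For conflict-free $U$ put $Q(U)=\bigcup_{u\in U}\{u\}^x$. This set can be read off the table. We first show that
\begin{equation}\label{eq:Q}
Q(S)\sm S=S^+\sm S\qquad\text{for every }S\in\sad(F).
\end{equation}
All four classes satisfy $\{u\}^\pm\subseteq\{u\}^x\subseteq\{u\}^\cup$. Hence $Q(S)\subseteq S^\cup=S^+$. Conversely, let $v\in S^+\sm S$. List $S$ as in the definition of strong admissibility, and let $s_i$ be the first member that attacks $v$. If $v$ attacked $s_i$, an earlier member would attack $v$. So $v\in\{s_i\}^\pm\subseteq Q(S)$.

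For conflict-free $T$ and $t\in T$ put $\delta(T,t)=[T^-\sm T\subseteq Q(T-t)]$. The label of $T$ consists of the two bits
\[
\alpha(T)=[T^-\sm T\subseteq Q(T)],\qquad \pi(T)=\sum_{t\in T}\delta(T,t)\bmod 2 .
\]
Let $S\in\sad(F)$ and $a\notin S$, and suppose that $T=S+a$ is conflict-free. By \eqref{eq:defense} and \eqref{eq:Q} we have $\delta(T,a)=[a\in D(S)]$.

Now let $s\in S$. It is defended by a strongly admissible set $S'\subseteq S-s$. By \eqref{eq:Q} for $S'$, all attackers of $s$ lie in $Q(S')\subseteq Q(T-s)$. So the attackers of $T$ lie in $Q(T-s)$ iff those of $T-s$ do. This says that $\delta(T,s)=\alpha(T-s)$, and therefore
\[
[a\in D(S)]\equiv\pi(T)+\sum_{s\in S}\alpha(T-s)\pmod 2 .
\]
The criterion can thus compute $D(S)$ for every set $S$ that it knows to be strongly admissible. Starting from $\emptyset$ and adding one defended argument at a time, it generates exactly $\sad(F)$. The greatest of these sets is the grounded extension.
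\end{proof}

\subsection{Short Labels for Complete Semantics}

If the table records the unreturned outgoing attacks of each set, it is enough to add the size of the range.

\begin{proposition}\label{prop:card}
For $x\in\{{\pm},\Delta\}$ we have $d_n(\co,x)\le\lceil\log(n+1)\rceil+1$.
\end{proposition}

\begin{proof}
Label $S$ with its admissibility bit and the number $|S^+|$. By \eqref{eq:adm} the criterion knows $S^\pm$ for all admissible $S$. Let $S$ and $T=S+a$ be admissible, where $a\notin S$. Then $T^+$ is the disjoint union of
\[
S^+,\qquad \{a\},\qquad T^\pm\sm S^+,\qquad (T^-\sm T)\sm S^+ .
\]
Since $S^-\subseteq T^-$, every element of $T^\pm\cap S^+$ lies in $S^\pm$. The third set therefore equals $T^\pm\sm S^\pm$. By \eqref{eq:defense}, $a\in D(S)$ iff the fourth set is empty, that is, iff $|T^+|=|S^+|+1+|T^\pm\sm S^\pm|$. If $S+a$ is not admissible, then $a\notin D(S)$. So the criterion can compute $D(S)$.
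\end{proof}

For the classes $+$ and $\cup$ we distinguish two cases. If $S\cup D(S)$ is large, it has so many subsets that one bit from each of them proves that $S$ defends a new argument. Put $\ell=\lceil2\log n\rceil$.

\begin{lemma}\label{lem:large}
Let $x\in\{{+},{\cup}\}$ and let $n$ be sufficiently large. There is a $2$-bit supplement from which the criterion can compute $\ad(F)$ and mark some admissible sets so that
\begin{enumerate}
\item no complete set is marked, and
\item every admissible $S$ with $D(S)\ne\emptyset$ and $|S|+|D(S)|\ge\ell$ is marked.
\end{enumerate}
\end{lemma}

\begin{proof}
We need a map $h\colon2^A\to A$ with the following property: whenever $|B|\ge\ell$, $a\in B$ and $v\in A$, there is a set $U$ with $a\in U\subseteq B$ and $h(U)=v$. It is enough to ensure this for $|B|=\ell$. Choose the values of $h$ independently and uniformly. There are at most $n^{\ell+2}$ triples $(B,a,v)$, and each fails with probability $(1-1/n)^{2^{\ell-1}}\le e^{-n/2}$. So $h$ exists for large $n$. We fix it independently of $F$.

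Label each conflict-free $U$ with its admissibility bit and the bit $[h(U)\in U^-\sm U]$. Call a pair $(v,a)$ \emph{cleared} if some conflict-free $U$ with $a\in U$ and $h(U)=v$ has second bit $0$. In that case $v$ does not attack $a$. Mark an admissible set $S$ if there is an $a\notin S$ such that $S+a$ is conflict-free and $(v,a)$ is cleared for all $v\notin S^+$. The criterion can do this, since it knows $S^+$ by \eqref{eq:adm}.

If $S$ is marked because of $a$, all attackers of $a$ lie in $S^+\sm S$. So $a\in D(S)$, which proves (1). For (2), let $B=S\cup D(S)$ and $a\in D(S)$. The set $B$ is conflict-free, and no $v\notin S^+$ attacks it. By the choice of $h$, the pair $(v,a)$ is cleared for every such $v$.
\end{proof}

\begin{proposition}\label{prop:short}
We have $d_n(\co,{+})\le2\log n+O(1)$ and $d_n(\co,{\cup})\le2\log\log n+O(1)$.
\end{proposition}

\begin{proof}
In both cases we start with the two bits of Lemma~\ref{lem:large}. It remains to decide whether an unmarked admissible set $S$ is complete. If it is not, then $|S|+|D(S)|<\ell$.

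For $x={+}$, each conflict-free $T$ with $|T|<\ell$ also carries the bits $[T^-\sm T\subseteq(T-t)^+]$ for $t\in T$, in a fixed order. By \eqref{eq:defense}, $S$ fails to be complete iff one of these sets has the form $T=S+a$ with $a\notin S$ and carries the bit $1$ for $a$.

For $x={\cup}$ we compute $|D(S)|$ modulo $\ell$. For conflict-free $T$ and $t\in T$, let
\[
P(T,t)=T^\cup\sm\bigl((T-t)^\cup+t\bigr),\qquad
\beta(T,t)=[\text{no element of $P(T,t)$ attacks $t$}].
\]
The set $P(T,t)$ can be read off the table. It consists of the arguments outside $T$ that are in conflict with $t$ and with no other member of $T$. Consequently,
\[
\beta(T,t)=[P(T,t)\cap U^-=\emptyset]\qquad\text{whenever }t\in U\subseteq T .
\]
The view of a conflict-free set $U$ therefore determines both of the numbers
\[
p(U)=\sum_{t\in U}\beta(U,t),\qquad
q(U)=\sum_{\substack{a\notin U\\ U+a\in\cf(F)}}\ \sum_{t\in U}\beta(U+a,t).
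\]
We append their residues modulo $\ell$ to the label, which takes $2\lceil\log\ell\rceil$ bits.

Let $S$ be admissible and $S+a$ conflict-free, with $a\notin S$. Since $S^\cup=S^+$, an attacker of $a$ is attacked by $S$ iff it lies outside $P(S+a,a)$. Hence $\beta(S+a,a)=[a\in D(S)]$, and
\[
|D(S)|=\Bigl(\sum_{\substack{a\notin S\\ S+a\in\cf(F)}}p(S+a)\Bigr)-q(S).
\]
An unmarked admissible set has $|D(S)|<\ell$. It is therefore complete iff the right-hand side is divisible by $\ell$.
\end{proof}

\subsection{Lower Bounds}

We hide a bit string $z$ in the attacks and use a second parameter $i$ to select the bit on which the extensions depend. The aim is that the sets which see $z$ learn little or nothing about $i$.

\begin{lemma}\label{lem:reconstruct}
Let $I$ be a nonempty finite set. For $z\in\{0,1\}^I$ and $i\in I$ let $F(z,i)$ be AFs on $A$ that all have the same table for $x$. Suppose that
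\begin{enumerate}
\item for each $i$ there is a \emph{test set} $E_i$ that belongs to exactly one of $\sigma(F(z,i))$ and $\sigma(F(z',i))$ whenever $z_i\ne z'_i$;
\item among the maps $z\mapsto(S,S^+_{F(z,i)},S^-_{F(z,i)})$, for conflict-free $S$ and $i\in I$, there are at most $N$ distinct non-constant ones.
\end{enumerate}
Then $d_n(\sigma,x)\ge|I|/N$.
\end{lemma}

\begin{proof}
Take a $b$-bit supplement with $bN<|I|$. For each $z$, the non-constant maps yield at most $N$ labels. By counting, two strings $z\ne z'$ yield the same ones. Choose $i$ with $z_i\ne z_i'$. Then $F(z,i)$ and $F(z',i)$ have the same table and the same labels, but they disagree on $E_i$.
\end{proof}

In the constructions of this subsection, $W$ is a set of self-attacking arguments, and there are no further attacks except those mentioned. If fewer than $n$ arguments are used, we add isolated self-attacking ones. These affect neither the tables nor the semantics in question.

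\begin{proposition}\label{prop:range}
For $n\ge4$ we have $d_n(\stg,x)\ge n-3$ if $x\in\{\cl{-}{\mp},\cl{\pm}{\mp},\cl{-}{\pm},\cl{\cap}{\cup}\}$. The same bound holds for $\semi$ and $\eg$ if $x\in\{\cl{-}{\mp},\cl{\pm}{\mp}\}$.
\end{proposition}

\begin{proof}
Let $A=\{a,b,e\}\cup W$ and $I=W$. The arguments $a$ and $b$ attack each other, and $e$ is attacked by $b$ and by itself. The conflict-free sets are $\emptyset$, $\{a\}$ and $\{b\}$. Each pair $(c,w)\in\{a,b\}\times W$ is either \emph{on} or \emph{off}, with the following meaning.
\[
\begin{array}{c|cc}
x&\text{on}&\text{off}\\\hline
\cl{-}{\mp}&\text{only $c$ attacks $w$}&\text{no attack}\\
\cl{\pm}{\mp}&\text{mutual attack}&\text{no attack}\\
\cl{-}{\pm}&\text{mutual attack}&\text{only $w$ attacks $c$}\\
\cl{\cap}{\cup}&\text{only $c$ attacks $w$}&\text{only $w$ attacks $c$}
\end{array}
\]
In each row the two states give the same table for $x$, and $w\in\{c\}^+$ iff the pair is on.

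In $F(z,i)$ let $(a,w)$ be on iff $z_w=1$, and let $(b,w)$ be on iff $w\ne i$. Then $\{b\}^+=A-i$ and $e\notin\{a\}^+$. The stage extensions are $\{a\}$ and $\{b\}$ if $z_i=1$, and only $\{b\}$ otherwise. In the first two rows both singletons are admissible. So the same holds for semi-stable extensions, and $\emptyset$ is eager iff $z_i=1$. Only the view of $\{a\}$ depends on $z$, and it does not depend on $i$. Lemma~\ref{lem:reconstruct} applies with $N=1$.
\end{proof}

\begin{proposition}\label{prop:defense}
Let $n\ge3$, $m=\lfloor(n-1)/2\rfloor$ and $\sigma\in\{\gr,\co\}$. Then
\[
d_n(\sigma,{\mp})\ge n-2,\qquad d_n(\sad,\cl{-}{\mp})\ge m,\qquad d_n(\sigma,{\cap})\ge m .
\]
\end{proposition}

\begin{proof}
In all three constructions $I=W$, and there is an unattacked argument $s$ that attacks $w\in W$ iff $z_w=1$. Every other argument that does not attack itself attacks all of $W$. Hence only the view of $\{s\}$ depends on $z$, and it does not depend on $i$. We check the remaining hypotheses of Lemma~\ref{lem:reconstruct}, which then applies with $N=1$.

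For the first bound let $A=\{s,a\}\cup W$, and let $i\in W$ be the only attacker of $a$. Every conflict-free set $S$ has $S^\mp=\emptyset$. The set $\{s\}$ is complete, and equivalently grounded, iff $z_i=0$.

For the second bound let $|W|=m$. For each $w\in W$ add an argument $a_w$ whose only attacker is $w$. The anti-ranges of conflict-free sets do not depend on $z$ or $i$, and again $S^\mp=\emptyset$ throughout. The set $\{s,a_i\}$ is strongly admissible iff $z_i=1$.

For the third bound extend the second construction. Order the arguments $a_w$ linearly with $a_i$ first, and let each attack all later ones. A conflict-free set $S$ now contains at most one $a_w$. We have $S^\cap=S+w$ if it contains $a_w$, and $S^\cap=S$ if it contains none. So the table for $\cap$ is constant. The only further argument that $\{s\}$ can defend is $a_i$. Hence $\{s\}$ is complete, and equivalently grounded, iff $z_i=0$.
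\end{proof}

It remains to match the logarithmic upper bounds. For the class $+$ we use conflict-free sets of logarithmic size. Those that are not contained in the selected set are attacked by all of $W$, so that their anti-ranges reveal nothing about $z$.

\begin{proposition}\label{prop:log}
For $n\ge8$ we have $d_n(\co,{+})\ge\frac12\lfloor\frac13\log n\rfloor$ and $d_n(\co,\cl{\pm}{\mp})\ge\log(n-1)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor\frac13\log n\rfloor$ and let $K$ be a conflict-free set of $3k$ arguments. For each $S\subseteq K$ of size $k-1$, let $W$ contain an argument $w_S$ that is attacked by all members of $K\sm S$. This uses $3k+\binom{3k}{k-1}\le8^k\le n$ arguments. All remaining attacks will lead from $W$ to $K$, so the table for $+$ is already fixed. Put
\[
I=\{(S,a)\mid S\subseteq K,\ |S|=k-1,\ a\in K\sm S\},\qquad\text{so that }|I|=k\tbinom{3k}{k}.
\]
Given $z$ and $i=(E,c)$, let $T=E+c$. In $F(z,i)$, the argument $w_S$ attacks all of $K\sm T$, and it attacks $a\in T$ iff $a\notin S$ and $z_{(S,a)}=1$.

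Each member of $T$ attacks all of its attackers, so $E$ is admissible. The set $E$ attacks $w_S$ iff $S\ne E$. Thus it defends $a\in K$ iff $w_E$ does not attack $a$. Since $w_E$ attacks all of $K\sm T$, we have $D(E)\subseteq\{c\}$, and $E$ is complete iff $z_i=1$.

Now let $U\subseteq K$. If $U\not\subseteq T$, then $U^-=U\cup W$ for every $z$. If $U\subseteq T$, then
\[
U^-=U\cup\{w_S\mid z_{(S,a)}=1\text{ for some }a\in U\sm S\},
\]
and this expression does not involve $i$. So each set of size at most $k$ contributes at most one non-constant map, and larger sets contribute none. As $\binom{3k}{j-1}\le\frac12\binom{3k}{j}$ for $1\le j\le k$, we can take $N=2\binom{3k}{k}$. Lemma~\ref{lem:reconstruct} gives $d_n(\co,{+})\ge k/2$.

For the second bound let $A=\{s,a\}\cup W$ with $W=\{w_1,\dots,w_{n-2}\}$. For $0\le i,j\le n-2$, let $G(i,j)$ have mutual attacks between $s$ and each of $w_1,\dots,w_i$, and between $a$ and each of $w_1,\dots,w_j$. These AFs are symmetric, so they share their table for $\cl{\pm}{\mp}$. The view of $\{s\}$ depends only on $i$. With fewer than $n-1$ labels, two values $i<j$ give $\{s\}$ the same label. All other conflict-free sets have the same view in $G(i,j)$ and $G(j,j)$. But $\{s\}$ is complete in the former AF and not in the latter.
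\end{proof}

\subsection{The Classification}

We can now state the main theorem.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|ccccc}
class $x$ & $\stg$ & $\semi$, $\eg$ & $\sad$ & $\gr$ & $\co$\\\hline
$\epsilon$, $\mp$, $\cap$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$\\
$-$, $\cl{-}{\mp}$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$ & $\le1$ & $\le1$\\
$\pm$, $\Delta$, $\cl{\pm}{\mp}$ & $\Theta(n)$ & $\Theta(n)$ & $\le2$ & $\le2$ & $\Theta(\log n)$\\
$+$ & $0$ & $\le1$ & $\le2$ & $\le2$ & $\Theta(\log n)$\\
$\cup$ & $\Theta(n)$ & $\le1$ & $\le2$ & $\le2$ & $O(\log\log n)$\\
$\cl{+}{\mp}$ & $0$ & $0$ & $\le2$ & $\le2$ & $O(\log\log n)$\\
$\cl{\cap}{\cup}$ & $\Theta(n)$ & $\le1$ & $\le2$ & $\le1$ & $\le1$\\
$\cl{-}{\pm}$ & $\Theta(n)$ & $\le1$ & $0$ & $0$ & $\le1$\\
$\cl{+}{\pm}$ & $0$ & $\le1$ & $\le2$ & $\le1$ & $\le1$\\
$\cl{+}{-}$ & $0$ & $0$ & $0$ & $0$ & $0$
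\end{tabular}
\caption{The deficiency $d_n(\sigma,x)$ in bits per conflict-free set. The zeros are due to \citet{blw}.}
\label{tab:main}
\end{table}

\begin{theorem}\label{thm:main}
For $\sigma\in\{\na,\stb,\ad,\pr,\id\}$ and every class $x$ we have $d_n(\sigma,x)\le1$. For the other six semantics, $d_n(\sigma,x)$ satisfies the bounds in Table~\ref{tab:main}.
\end{theorem}

\begin{proof}
By \eqref{eq:mono}, upper bounds pass to more informative classes and lower bounds to less informative ones. The bounds $1$ and $2$ thus follow from Propositions~\ref{prop:one} and~\ref{prop:two}. The other upper bounds follow from Propositions~\ref{prop:card} and~\ref{prop:short} and from $d_n\le2n$.

Every class that is not above $+$ is below one of the four classes in Proposition~\ref{prop:range}. This settles $\stg$. The classes in the first three rows are those below $\cl{-}{\mp}$ or $\cl{\pm}{\mp}$, which settles $\semi$ and $\eg$. The classes in the first two rows are those below $\cl{-}{\mp}$, and the classes in the first row are those below $\mp$ or $\cap$. Proposition~\ref{prop:defense} therefore gives the linear bounds for $\sad$, $\gr$ and $\co$. The logarithmic lower bounds follow from Proposition~\ref{prop:log}.
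\end{proof}

We do not know the order of growth of the two entries $O(\log\log n)$. The next result shows that any unbounded lower bound for them must involve extensions of many different sizes. Let $d_n^*(\sigma,x)$ be the least $b$ such that, for every $k$, some $b$-bit supplement (which may depend on $k$) determines the $\sigma$-extensions of size $k$.

\begin{theorem}\label{thm:size}
All bounds of Theorem~\ref{thm:main} hold for $d_n^*$. In addition, $d^*_n(\co,x)\le2$ for $x\in\{{\cup},\cl{+}{\mp}\}$. Thus, for each of the $165$ pairs, $d_n^*$ is at most $2$, or $\Theta(\log n)$, or $\Theta(n)$.
\end{theorem}

\begin{proof}
Clearly $d_n^*\le d_n$. Each lower bound above produces two indistinguishable AFs that disagree on a test set, and the size of this set is fixed by the construction. So the lower bounds carry over.

It remains to treat $\co$ for $x={\cup}$ and a fixed $k$. For conflict-free $S$, let $C(S)$ consist of $S$ and all $a\notin S^\cup$ whose attackers all lie in $S^\cup$. The added arguments are in conflict neither with $S$ nor with themselves nor with each other. Hence $C(S)$ is conflict-free. For admissible $S$ we have $C(S)=S\cup D(S)$, by \eqref{eq:defense} and \eqref{eq:adm}.

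A conflict-free set $U$ is contained in $C(S)$ iff $S\cup U$ is conflict-free and $U^-\sm U\subseteq S^\cup$. The view of $U$ decides this for every $S$. So we can label $U$ with its admissibility bit and with
\[
\mu(U)=\bigl|\{S\in\cf(F)\mid |S|=k,\ U\subseteq C(S)\}\bigr|\bmod2 .
\]
Let $E$ be admissible and of size $k$. The number of sets $U$ with $E\subseteq U\subseteq C(S)$ is odd iff $C(S)=E$. If $|S|=k$, this forces $S=E$. Therefore
\[
\sum_{U\in\cf(F),\ U\supseteq E}\mu(U)\equiv[C(E)=E]\pmod 2,
\]
and the right-hand side is $1$ iff $E$ is complete.
\end{proof}

\section{Frameworks without Self-Attacks}

All lower bounds so far use self-attacking arguments, as do the examples by which \citet{blw} prove their classes minimal. Without such arguments, stage semantics is the only one of the eleven that still needs labels of linear length. Let $d_n^\circ$ denote the deficiency when the criterion has to be correct only on AFs without self-attacks. The lower bound below follows the pattern of the diameter reduction of \citet{becker}.

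\begin{theorem}
We have $d_n^\circ(\stg,x)=\Theta(n)$ for all $x\preceq\cl{\cap}{\cup}$, in particular for $x=\epsilon$. On the other hand, $d_n^\circ(\co,\epsilon)=O(\log\log n)$, and $d_n^\circ(\sigma,\epsilon)\le2$ for the other nine semantics.
\end{theorem}

\begin{proof}
Without self-attacks, two arguments $a,b$ are in conflict iff $\{a,b\}\notin\cf(F)$. So $\widetilde F^\epsilon$ determines $\widetilde F^\cup$, and the upper bounds follow from Theorem~\ref{thm:main}.

For the lower bound we use tournaments, that is, AFs without self-attacks in which any two arguments are joined by exactly one attack. All tournaments on $A$ have the same table for $\cl{\cap}{\cup}$, and their nonempty conflict-free sets are the singletons. Let $m$ be odd with $m=n/2+O(1)$. Write $A=\{a_j\mid j\in\mathbb Z_m\}\cup V\cup\{b,c\}$ with $|V|=n-m-2$, and put $I=\mathbb Z_m\times V$. For $i=(r,u)$, define $F(z,i)$ as follows.
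\begin{itemize}
\item Each $a_j$ attacks $a_{j+1},\dots,a_{j+(m-1)/2}$ and $c$.
\item The argument $c$ attacks all of $V$, and $V$ carries a fixed tournament.
\item For $v\in V$, the argument $a_j$ attacks $v$ if $z_{(j,v)}=1$, and $v$ attacks $a_j$ otherwise.
\item The argument $b$ attacks every other argument except $u$, and $u$ attacks $b$.
\end{itemize}
If $z_i=0$, then $\{a_r\}^+\subsetneq A-u=\{b\}^+$, so $\{a_r\}$ is not a stage extension. If $z_i=1$, then no other singleton has a range containing $\{a_r\}^+$. Indeed, the range of $b$ misses $u$, the range of $c$ misses $a_r$, and the range of each $v\in V$ misses $c$. The ranges of the $a_j$ meet $\{a_j\mid j\in\mathbb Z_m\}$ in distinct sets of equal size. So $\{a_r\}$ is a stage extension iff $z_i=1$.

In the sense of Lemma~\ref{lem:reconstruct}, each $a_j$ contributes one map and each $v\in V$ contributes two, according to whether $v=u$. All other maps are constant. The proof of the lemma uses only the AFs $F(z,i)$, so
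\[
d_n^\circ(\stg,\cl{\cap}{\cup})\ge\frac{m|V|}{m+2|V|}=\frac n6-O(1).\qedhere
\]
\end{proof}

\section{Intermediate Semantics}

We return to arbitrary AFs. Following \citet{blw}, a semantics $\sigma$ is \emph{$\rho$-$\tau$-intermediate} if $\rho(F)\subseteq\sigma(F)\subseteq\tau(F)$ for all $F$. One may hope to avoid a linear deficiency by passing to such a semantics. For grounded semantics this fails. The grounded extension is the least extension of any $\gr$-$\co$-intermediate semantics and the greatest extension of any $\gr$-$\sad$-intermediate one, so its lower bounds carry over. For stage semantics an exponential saving is possible, and no more than that if extensions must always exist.

\begin{theorem}
Let $x\not\succeq{+}$ and $n\ge3$. Every $\stb$-$\stg$-intermediate semantics $\sigma$ that has an extension in every AF satisfies $d_n(\sigma,x)\ge\log(n-1)-1$. Some such semantics satisfies $d_n(\sigma,x)\le\lceil\log(n+1)\rceil$.
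\end{theorem}

\begin{proof}
For the upper bound, select the conflict-free sets whose range has maximum cardinality, and label $S$ with $|S^+|$.

For the lower bound we may assume by \eqref{eq:mono} that $x$ is one of the four classes in Proposition~\ref{prop:range}. Take the construction from its proof, without $e$ and with $W=\{w_1,\dots,w_{n-2}\}$. In $G(i,j)$ let $(a,w_t)$ be on iff $t\le i$, and let $(b,w_t)$ be on iff $t\le j$. The only stage extension, and hence the only $\sigma$-extension, is $\{b\}$ if $i<j$ and $\{a\}$ if $i>j$. The view of $\{a\}$ depends only on $i$, and the view of $\{b\}$ only on $j$. With fewer than $(n-1)/2$ labels, two even values $i<i'$ in $\{0,\dots,n-2\}$ give $\{a\}$ the same label. Then $G(i,i+1)$ and $G(i',i+1)$ have the same table and the same labels, but different extensions.
\end{proof}

\section{Conclusions}

We have measured how much information a verification class lacks when it fails to verify a semantics. Failures that look alike in the hierarchy of \citet{blw} turn out to differ widely. Given the ranges, semi-stable semantics lacks one bit per conflict-free set, grounded semantics at most two, and complete semantics $\Theta(\log n)$. The measure also separates semantics that share their known minimal class. Stable and stage semantics need one bit and $\Theta(n)$ bits on top of the conflict-free sets. Grounded semantics and strongly admissible sets differ in the same way on top of the anti-ranges.

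The main open question is whether $d_n(\co,{\cup})$ and $d_n(\co,\cl{+}{\mp})$ are bounded. It would also be of interest to know which of the upper bounds survive if the criterion may inspect only polynomially many labels to verify a given set.

\end{document}
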